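# Second-Order Bounds on the Multimodal Information Gain in Bayesian Design of Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inner integral of the expected information gain can be removed by a mixture of Laplace approximations, one for each posterior mode. For $m$ repeated observations and a model with bounded third derivatives, Long (2021) states an error of $O(m^{-1})$ for this approach. From the same modes and Hessians, we construct a lower and an upper bound that hold even when modes are missed. For smooth priors, and with no further derivatives of the model, the bounds are $O(m^{-2})$ apart, provided that a condition number has a finite moment and the missed mass is negligible. Nothing is assumed about the number or the separation of the modes. When modes coalesce, we show that the error of the original formula can be at least of order $m^{-1/4}$, and we restore the rate $O(m^{-2})$ by keeping a low-dimensional inner integral. Two dimensions suffice for almost every linear perturbation of a model with at least as many outputs as parameters. Finally, under a higher moment condition, $N$ inner samples reduce the bias to $O(m^{-N-1})$.

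## 1 Introduction

Bayesian optimal experimental design ranks experiments by their expected information gain, the average Kullback–Leibler (K-L) divergence of the posterior from the prior [1]. This quantity is a nested integral, and direct sampling becomes expensive when the posterior concentrates. The Laplace approximation has been used to eliminate the inner integral [2], also for under-determined experiments [3], and to build importance sampling proposals [4]. Long [5] extended both uses to multimodal posteriors. His Theorem 1 gives a formula in terms of the modes and their Hessians, with a stated error of $O(m^{-1})$.

Later work has sharpened the approximation of an individual posterior. Egéa, Gu, Rudolf and Sprungk [6] bound the Hellinger error of a Laplace mixture by $O(m^{-1/2})$ and its $\chi^2$-divergence by $O(m^{-1})$. They assume a fixed number of separated, uniformly nondegenerate modes and a tail condition. For a single mode, the symmetrization of Goodman, Lin and Morzfeld [7] and the skew-symmetric approximation of Pozza, Durante and Szabo [8] remove the leading error. A K-L rate of $m^{-2}$ in probability, and versions of higher order, are given in [9]. These results do not settle the error in the expected information gain. That quantity averages over all data, including the data at which modes appear, merge or degenerate.

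A second line of work bounds the expected information gain from both sides. An approximate posterior gives a lower bound, and an approximate evidence gives an upper bound [10, 11]. Doumbouya, Vidard and Zahm [12] derive bounds from logarithmic Sobolev inequalities, with a gap governed by the nonlinearity and non-Gaussianity of the problem.

In this paper, Theorem 1 of [5] is improved in three ways. First, its estimate is replaced by a lower and an upper bound that are valid whatever the mode search returns. Second, the distance between the bounds is estimated non-asymptotically, and it is $O(m^{-2})$ for well-conditioned models with bounded third derivatives. Third, the same rate is obtained for coalescing modes and rank-deficient Jacobians, where the rate stated in [5] can fail.

Several ingredients are borrowed. We use the skewing factor of [7, 8], the variational inequalities of [10, 11] and a defensive mixture [13]. The benefit of normalizing a Laplace approximation, and its use on a subset of the coordinates, go back to Tierney and Kadane [14]; see also [15]. Lemma 1 is a Kac–Rice formula of the kind used by Skovgaard [16]. Our contributions are a single-loop correction by the exact mass of the mixture, an error estimate integrated over all data, and the treatment of Jacobians of varying rank.

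Section 2 fixes the setting and recalls the formula of [5]. Section 3 constructs and analyzes the bounds. Section 4 gives an importance sampling estimator of arbitrary order. Section 5 tests the rates on explicit models.

## 2 Expected information gain and the multimodal Laplace formula

We fix a design and observe $m\ge2$ noisy copies of $g(\theta)\in\mathbb R^n$, where $\theta\in\mathbb R^d$ has the prior density $p=e^h$. The noises are independent Gaussian vectors, whose covariance is the identity after whitening. The sample mean is sufficient, so the data reduce to
$$
y=g(\theta)+\sigma z,\qquad \sigma=m^{-1/2},\qquad z\sim\mathcal N(0,I_n).
$$
Let $f(\theta,y)$ be the joint density and $f(y)$ the evidence. The expected information gain is
$$
I=\mathbb E\log\frac{f(\theta,y)}{p(\theta)f(y)}=\frac n2\log\frac m{2\pi e}-\mathbb E\log f(y).\tag{1}
$$
Norms of vectors and tensors are Euclidean.

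**Assumption A.** We have $g\in C^3$ and $h\in C^2$ on $\mathbb R^d$, and for some $L\ge1$,
$$
\|D^3g\|\le L,\qquad \|D^2h\|\le L,\qquad \mathbb E|g(\theta)|\le L .
$$

The smoothness of $g$ is that required in [5]. Since $f(y)$ is bounded and $\mathbb E|y|<\infty$, the gain $I$ is finite.

Write $J=Dg$, $z_\theta=(y-g(\theta))/\sigma$ and $V=-\log f(\cdot,y)$. Then $\nabla V=-J^\top z_\theta/\sigma-\nabla h$ and $D^2V(\theta)=H(\theta,z_\theta)$, where
$$
H(\theta,z)=mJ^\top J-\sqrt m\,z\cdot D^2g-D^2h.\tag{2}
$$
A *mode* is a point $a$ with $\nabla V(a)=0$ and $H_a:=D^2V(a)\succ0$. Modes are isolated, hence at most countable. The Laplace weight of a mode is
$$
\ell_a=f(a,y)\,(2\pi)^{d/2}(\det H_a)^{-1/2}.\tag{3}
$$
With the normalized weights $w_a=\ell_a/\sum_b\ell_b$, the multimodal Laplace approximation (MLA) of [5, Theorem 1 and Algorithm 1] is
$$
I_{\rm MLA}=\mathbb E\sum_aw_a\Big[\log w_a+\tfrac12\log\det H_a-h(a)\Big]-\frac d2\log(2\pi e).\tag{4}
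$$

## 3 Corrected multimodal Laplace approximation (CMLA)

Two scalar examples with a standard Gaussian prior show the limits of (4). For $g(\theta)=\theta$ we have $I=\frac12\log(m+1)$, $H_a=m+1$ and $\mathbb Ea^2=m/(m+1)$. Hence
$$
I-I_{\rm MLA}=\frac1{2(m+1)},
$$
so the formula is only of first order even for a linear model. For $g(\theta)=\theta^2$, two modes merge near $y=0$, and the error is at least $0.08\,m^{-1/4}$ for large $m$ (Proposition 1). An error estimate must therefore account for the conditioning of $J$.

### 3.1 Lower and upper bounds

Let $n\ge d$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $J(\theta)$. Define
$$
s=\min(1,\lambda_d),\qquad \Lambda=1+\|D^2g\|+|\nabla h|,\qquad \kappa=\Lambda/s^2\in[1,\infty].\tag{5}
$$
A mode is *admissible* if $\kappa(a)\le\sqrt m$. Let $\mathcal M=\mathcal M(y)$ be the set of admissible modes. A *search* is any measurable rule that returns a subset $\mathcal M'\subset\mathcal M$, using only $y$ and independent random numbers. Its missed mass is
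$$
\beta=\mathbb E\int\sum_{a\in\mathcal M\setminus\mathcal M'}\ell_a\,dy,\tag{6}
$$
where the expectation is over those random numbers. An exhaustive search has $\beta=0$.

Following [7, 8], we attach to each mode the function
$$
q_a(\theta)=2\,\mathcal N(\theta;a,H_a^{-1})\,\frac{f(\theta,y)}{f(\theta,y)+f(2a-\theta,y)},\tag{7}
$$
with $0/0$ read as $1/2$. Reflection about $a$ shows that $q_a$ is a probability density.

Fix an integer $r\ge2$, put $\varepsilon=m^{-r}$, and let $\rho$ be the density on $\mathbb R^n$ proportional to $(1+|y|)^{-n-1}$. We approximate the joint density and the evidence by
$$
\tilde f(\theta,y)=\varepsilon p(\theta)\rho(y)+\sum_{a\in\mathcal M'}\ell_aq_a(\theta),\qquad
\tilde f(y)=\varepsilon\rho(y)+\sum_{a\in\mathcal M'}\ell_a .\tag{8}
$$

The total Laplace mass of the admissible modes can be computed without finding any of them. For independent $\theta\sim p$ and $\zeta\sim\mathcal N(0,I_n)$, let $\Pi$ be the orthogonal projection onto $\ker J(\theta)^\top$, and put
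$$
\tau=\sigma J(J^\top J)^{-1}\nabla h,\qquad \hat z=\Pi\zeta-\tau,\qquad
\Xi=e^{-|\tau|^2/2}\left(\frac{\det H(\theta,\hat z)}{\det(mJ^\top J)}\right)^{1/2}.\tag{9}
$$
We set $\Xi=0$ unless $\kappa(\theta)\le\sqrt m$ and $H(\theta,\hat z)\succ0$. Lemma 1 shows that this mass equals $\mathcal Z:=\mathbb E\,\Xi$. The two bounds are
$$
I^-=\mathbb E\log\frac{\tilde f(\theta,y)}{p(\theta)\tilde f(y)},\qquad
I^+=\frac n2\log\frac m{2\pi e}-\mathbb E\log\tilde f(y)+\mathcal Z+\varepsilon-1.\tag{10}
$$
Their distance is measured by
$$
\mathcal E_r(\kappa)=m^{-r}\,\mathbb E\,\omega(\kappa(\theta)),\qquad
\omega(\kappa)=\bar\kappa^{2r}(1+\log\bar\kappa),\qquad \bar\kappa=\min(\kappa,\sqrt m).\tag{11}
$$
Unless stated otherwise, $C$ denotes constants that depend only on $d,n,L$ and $r$.

**Theorem 1.** *Let Assumption A hold, with $n\ge d$ and $r=2$. For every $m\ge2$ and every search,*
$$
I^-\le I\le I^+,\qquad I^+-I^-\le C\big(\mathcal E_2(\kappa)+\beta\log m\big).\tag{12}
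$$
*In particular, if $\mathbb E[\kappa^4\log\kappa]<\infty$ and $\beta\log m=O(m^{-2})$, then $I^\pm=I+O(m^{-2})$.*

The moment condition holds, for example, if the prior is Gaussian and $\lambda_d$ is bounded away from zero. The model need not be injective, and the number of modes may be unbounded.

### 3.2 Proof of Theorem 1

The proof rests on four lemmas. For later use, we prove them under a weaker assumption.

**Assumption B.** We have $n\ge d$, $g\in C^3$ and $\|D^3g\|\le L$. In (5), $\Lambda$ is replaced by any $L$-Lipschitz function with $\Lambda\ge1+\|D^2g\|$. On the open set $O=\{s>0\}$, the prior density is positive, and $h=\log p$ is $C^2$ with
$$
|\nabla h|\le L\Lambda/s,\qquad \|D^2h\|\le L\Lambda^2/s^2.
$$

For $n\ge d$, Assumption A implies Assumption B with $2L$ in place of $L$.

For $\theta\in O$, put $\delta_\theta=\sigma\kappa(\theta)$ and $|u|_\theta=|J(\theta)u|/\sigma$. Outside $O$, put $\delta_\theta=\infty$. On $O$ we have
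$$
|u|\le\frac\sigma s|u|_\theta=\frac{\delta_\theta s}\Lambda|u|_\theta,
$$
and therefore
$$
|\nabla h\cdot u|\le L\delta_\theta|u|_\theta,\qquad
|D^2h[u,u]|\le L\delta_\theta^2|u|_\theta^2,\qquad
\sigma^{-1}|D^2g[u,u]|\le\delta_\theta|u|_\theta^2.\tag{13}
$$
By (2),
$$
\big|u^\top H(\theta,z)u-|u|_\theta^2\big|\le(\delta_\theta|z|+L\delta_\theta^2)\,|u|_\theta^2.\tag{14}
$$

The first lemma turns sums over modes into prior expectations.

**Lemma 1.** *For every Borel function $\phi\ge0$,*
$$
\int\sum_{a\in\mathcal M(y)}\ell_a\,\phi(a,z_a)\,dy=\mathbb E\big[\Xi\,\phi(\theta,\hat z)\big].\tag{15}
$$
*Moreover, $\mathcal Z\le C$ and*
$$
\int\sum_{a\in\mathcal M(y)}\ell_a\,\delta_a^{2r}(1+|z_a|)^{8r}dy\le C\,\mathcal E_r(\kappa).\tag{16}
$$

*Proof.* Split $O$ into countably many Borel pieces, each contained in an open set on which $\ker J^\top$ has a $C^1$ orthonormal frame $Q(\theta)\in\mathbb R^{n\times(n-d)}$. It suffices to treat $\phi$ supported on one piece.

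A point $\theta$ is critical exactly when $J^\top z_\theta=-\sigma\nabla h$. Equivalently, for a unique $\nu\in\mathbb R^{n-d}$,
$$
y=\Phi(\theta,\nu):=g(\theta)+\sigma\big(Q(\theta)\nu-\tau(\theta)\big).
$$
The map $\Phi$ is $C^1$. Differentiating the identity $J^\top(\Phi-g)+\sigma^2\nabla h=0$ gives $J^\top\partial_\theta\Phi=\sigma^2H$, where $H=H(\theta,Q\nu-\tau)$. Also $\partial_\nu\Phi=\sigma Q$. Thus $[J\ \,Q]^\top D\Phi$ is block triangular, with diagonal blocks $\sigma^2H$ and $\sigma I_{n-d}$. Since $|\det[J\ \,Q]|=\det(J^\top J)^{1/2}$,
$$
|\det D\Phi|=\sigma^n\,|\det H|\,\det(mJ^\top J)^{-1/2}.
$$
The vectors $Q\nu$ and $\tau$ are orthogonal. At a mode, (3) therefore gives
$$
\ell_\theta\,|\det D\Phi|=p(\theta)\,\frac{e^{-|\nu|^2/2}}{(2\pi)^{(n-d)/2}}\;e^{-|\tau|^2/2}\left(\frac{\det H}{\det(mJ^\top J)}\right)^{1/2}.
$$
The area formula [17, Section 3.3] states that $\int\sum_{x\in\Phi^{-1}(y)}G(x)\,dy=\int G\,|\det D\Phi|\,dx$ for Borel $G\ge0$. This proves (15).

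Where $\Xi\ne0$ we have $\delta_\theta\le1$, hence $|\tau|\le\sigma|\nabla h|/s\le L$. By (14), $\Xi\le C(1+|\zeta|)^{d/2}$. Thus $\mathcal Z\le C$, and the left side of (16) is at most $C\,\mathbb E[\delta_\theta^{2r};\,\delta_\theta\le1]\le C\mathcal E_r(\kappa)$. ∎

Next, fix $y$. Put $R_a=\delta_a^{-1/4}$ and define the *cell* $B_a=\{\theta:|\theta-a|_a\le R_a\}$. A point $a$, which need not be a mode, is *regular* if $\delta_a\le\delta_0$ and $|z_a|\le R_a$.

**Lemma 2.** *The constant $\delta_0\in(0,1)$ can be chosen, depending only on $L$, so that the following hold.*

1. *If $a$ is regular and $|\theta-a|_a\le3R_a$, then for all $u\neq0$ the ratios $\delta_\theta/\delta_a$ and $|u|_\theta/|u|_a$ lie in $[0.9,1.1]$. Moreover, $|z_\theta-z_a|\le1.1|\theta-a|_a$ and $D^2V(\theta)[u,u]\ge\frac12|u|_a^2$.*
2. *Distinct regular modes have disjoint cells.*
3. *If $\delta_\theta\le\delta_0/2$ and $|z_\theta|\le R_\theta/20$, then $\theta$ lies in the cell of a regular mode.*

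*Proof.* For part 1, let $\delta,s,\Lambda$ be the values at $a$. On the ellipsoid in question, $|\theta-a|\le3\delta^{3/4}s/\Lambda$. Hence $|\Lambda(\theta)-\Lambda|\le3L\delta^{3/4}\Lambda$, and for small $\delta_0$,
$$
\|J(\theta)-J(a)\|\le2\Lambda|\theta-a|\le6\delta^{3/4}s.
$$
So $s(\theta)/s$ and $|u|_\theta/|u|_a$ differ from one by at most $6\delta^{3/4}$. This gives the two ratios. Integrating $J$ along the segment from $a$ to $\theta$ gives the bound on $z_\theta-z_a$. In particular $|z_\theta|\le5R_a$, and (14) gives the bound on $D^2V$.

For part 2, let $\theta\in B_a\cap B_b$ with $R_b\le R_a$. Comparing both norms with $|\cdot|_\theta$ gives
$$
|b-a|_a\le R_a+\tfrac{1.1}{0.9}R_b\le3R_a.
$$
By part 1, $V$ is strictly convex on this ellipsoid, so $a=b$.

For part 3, write $R=R_\theta$. By (13), $|\nabla V(\theta)\cdot u|\le(|z_\theta|+L\delta_\theta)|u|_\theta\le R|u|_\theta/10$. The point $\theta$ is regular, so for $|u|_\theta=R/2$, part 1 gives
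$$
V(\theta+u)-V(\theta)\ge-R^2/20+R^2/16>0.
$$
Hence there is a mode $a$ with $|a-\theta|_\theta<R/2$. By part 1 again, $\delta_a\le\delta_0$, $R_a\ge0.9R$, $|z_a|\le0.6R$ and $|\theta-a|_a\le0.55R$. Thus $a$ is regular and $\theta\in B_a$. ∎

**Lemma 3.** *If $a$ is a regular mode and $\theta\in B_a$, then*
$$
\left|\frac{f(\theta,y)}{\ell_aq_a(\theta)}-1\right|\le C\,\delta_a^2\,(1+|z_a|)\,(1+|\theta-a|_a)^6 .
$$
*In particular, $f(\cdot,y)\le C\ell_aq_a$ on $B_a$.*

*Proof.* Put $u=\theta-a$, $t=|u|_a$, $\delta=\delta_a$ and $\Delta=\delta^2(1+|z_a|)(1+t)^6$. Since $R_a\ge1$ and $\delta^2R_a^7\le1$, we have $\Delta\le2^7$. Taylor's theorem gives
$$
\frac{g(a+u)-g(a)}\sigma=v+b+c,\qquad v=\frac{J(a)u}\sigma,\qquad b=\frac{D^2g(a)[u,u]}{2\sigma},
$$
where $|v|=t$, $|b|\le\delta t^2$ and $|c|\le L\sigma^2t^3/s(a)^3\le L\delta^2t^3$. Likewise $h(a+u)=h(a)+\nabla h(a)\cdot u+e$, with $|e|\le C\delta^2t^2$ by (13) and Lemma 2.

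The linear terms of $V$ cancel because $a$ is critical. What remains is
$$
V(a+u)-V(a)=\tfrac12u^\top H_au+P(u)+E(u),
$$
with
$$
P(u)=v\cdot b,\qquad E(u)=(v-z_a)\cdot c+\tfrac12|b+c|^2-e+\tfrac12D^2h(a)[u,u].
$$
Here $P$ is odd, $P(u)^2\le\Delta$ and $|E(\pm u)|\le C\Delta$. By (3) and (7),
$$
\frac{f(\theta,y)}{\ell_aq_a(\theta)}=\frac{\exp(-P(u)-E(u))+\exp(P(u)-E(-u))}2 .
$$
The exponents are bounded and the terms linear in $P$ cancel. The right side therefore differs from one by at most $C\Delta$. ∎

To combine the cells, we use the convex function
$$
F(t)=\begin{cases}|t-1|^r,&0\le t\le2,\\ 1+rt\log(t/2),&t\ge2,\end{cases}
$$
and the divergence $\mathcal K(f,\tilde f)=\iint\tilde f\,F(f/\tilde f)\,d\theta\,dy$. Note that $F(t)\le|t-1|^r$ and $F(t)\le1+rt\log^+t$ for all $t\ge0$. Jensen's inequality gives
$$
\Big(\sum_iv_i\Big)F\Big(\frac{\sum_iu_i}{\sum_iv_i}\Big)\le\sum_iv_iF\Big(\frac{u_i}{v_i}\Big)\tag{17}
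$$
for summable nonnegative families in which $v_i=0$ implies $u_i=0$. Terms with $v_i=0$ are omitted.

**Lemma 4.** *We have* $\ \mathbb E\,\mathcal K(f,\tilde f)\le C\big(\mathcal E_r(\kappa)+m^{-r}\mathbb E|g(\theta)|+\beta\log m\big)$.

*Proof.* Let $U$ be the event that $\theta$ lies in no cell of a regular mode in $\mathcal M'$. The cells are disjoint, so we may apply (17) to three kinds of pairs $(u_i,v_i)$.

*Regular modes in $\mathcal M'$*, with the pair $(f1_{B_a},\ell_aq_a)$. Outside $B_a$ we have $F(0)=1\le\delta_a^{2r}|\theta-a|_a^{8r}$. Together with Lemma 3, this gives everywhere
$$
F\Big(\frac{f1_{B_a}}{\ell_aq_a}\Big)\le C\delta_a^{2r}(1+|z_a|)^r(1+|\theta-a|_a)^{8r}.
$$
The moments of $|\theta-a|_a$ under $q_a$ are bounded, because $q_a\le2\mathcal N(\cdot\,;a,H_a^{-1})$ and $u^\top H_au\ge\frac12|u|_a^2$. After integration in $\theta$, the mode contributes at most $C\ell_a\delta_a^{2r}(1+|z_a|)^r$.

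*Other modes in $\mathcal M'$*, with the pair $(0,\ell_aq_a)$. Each contributes $\ell_a$. Either $\delta_a>\delta_0$ or $|z_a|>\delta_a^{-1/4}$, so $\ell_a\le C\ell_a\delta_a^{2r}(1+|z_a|)^{8r}$. By (16), the first two kinds together contribute at most $C\mathcal E_r(\kappa)$.

*The remainder*, with the pair $(f1_U,\varepsilon p\rho)$. We use $f/p\le m^{n/2}$ and $\log(1+|y|)\le r\log m+m^{-r}(1+|y|)$. The expected contribution is at most
$$
\varepsilon+r\,\mathbb E\Big[1_U\log^+\frac f{\varepsilon p\rho}\Big]\le C\,\mathbb P(U)\log m+Cm^{-r}\big(1+\mathbb E|g(\theta)|\big).
$$

It remains to bound $\mathbb P(U)$. Regular modes are admissible, so by Lemma 3 the cells of the missed regular modes have probability at most $C\beta$. Given $\theta$, the vector $z_\theta$ is standard Gaussian. With $\bar\delta=\min(\delta_\theta,1)=\sigma\bar\kappa$, part 3 of Lemma 2 and Markov's inequality give
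$$
\mathbb P(U)\le C\beta+C\,\mathbb E\,\bar\delta^{\,2r+1}.
$$
Finally, $\frac12\bar\delta\log m=\bar\delta\log\bar\kappa+\bar\delta\log(1/\bar\delta)\le1+\log\bar\kappa$, and $m^{-r}\le\mathcal E_r(\kappa)$. ∎

*Proof of Theorem 1.* Condition on the random numbers of the search. For almost every $y$, the function $\tilde f(\cdot,y)/\tilde f(y)$ is a probability density. Thus $I-I^-$ is an expected K-L divergence, and it is nonnegative.

Let $\psi(t)=t\log t-t+1\ge0$. By Lemma 1, $\mathbb E\int\tilde f(y)\,dy=\varepsilon+\mathcal Z-\beta$. Hence (1) and (10) give the identities
$$
I^+-I=\beta+\mathbb E\int\tilde f(y)\,\psi\Big(\frac{f(y)}{\tilde f(y)}\Big)dy,\qquad
I^+-I^-=\beta+\mathbb E\iint\tilde f\,\psi\Big(\frac f{\tilde f}\Big)d\theta\,dy.\tag{18}
$$
The first shows that $I\le I^+$. For $r=2$ we have $\psi\le F$. On $[0,2]$ this follows from $\log t\le t-1$, and on $[2,\infty)$ from a comparison of derivatives. The second identity and Lemma 4 now give (12). ∎

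Both bounds are plain expectations, and Algorithm 1 estimates them without bias.

**Algorithm 1** (Corrected multimodal Laplace approximation)

1. Draw $\theta\sim p$ and $z,\zeta\sim\mathcal N(0,I_n)$. Set $y=g(\theta)+\sigma z$.
2. Search for the modes without using $\theta$, and keep the admissible ones.
3. Evaluate $\tilde f(\theta,y)$ and $\tilde f(y)$ by (8), and $\Xi$ by (9).
4. Repeat steps 1–3 and replace the expectations in (10), including $\mathcal Z$, by sample averages.

Compared with Algorithm 1 of [5], each outer sample needs the admissibility test, one more forward solve per mode, and the first two derivatives at $\theta$. If each of $n_o$ independent optimization runs finds any given admissible mode with probability at least $p_0$, then $\beta\le\mathcal Z(1-p_0)^{n_o}$. In that case, $3p_0^{-1}\log m$ runs make the last term of (12) negligible.

### 3.3 Coalescing modes and rank-deficient Jacobians

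Where $J$ loses rank, the moment of $\kappa$ in Theorem 1 may be infinite. We then keep an integral over $j$ coordinates and apply the preceding construction to the others. The choice of coordinates varies with $\theta$ through a partition of unity.

Let $0\le j<d$ and $n\ge d-j$; the case $n<d$ is now allowed. With $\Lambda$ as in (5), define
$$
s_j=\min(1,\lambda_{d-j}),\qquad \kappa_j=\Lambda/s_j^2 .
$$
Thus $\kappa_j$ ignores the $j$ smallest singular values, counted with zeros if $n<d$.

For a set $S$ of $d-j$ coordinates, let $J_S$ consist of the corresponding columns of $J$. Put
$$
v_S=\big(1+\operatorname{tr}(J_S^\top J_S)^{-1}\big)^{-(2r+1)},\qquad \chi_S=\frac{v_S}{\sum_{S'}v_{S'}}.
$$
We set $v_S=0$ where $J_S$ is rank deficient, and $\chi_S=\binom dj^{-1}$ where all the $v_{S'}$ vanish.

Freezing the coordinates outside $S$ at $x\in\mathbb R^j$ gives a *slice*. Its model is $\theta_S\mapsto g(\theta_S,x)$, its function $\Lambda$ is the restriction of $\Lambda$, and its prior is
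$$
(\chi_Sp)(\theta_S,x)/\pi_S(x),\qquad \pi_S(x)=\int(\chi_Sp)(\theta_S,x)\,d\theta_S .
$$
Slices with $\pi_S(x)=0$ are omitted. Let $\tilde f_{S,x}$, $\mathcal Z_{S,x}$ and $\beta_{S,x}$ be the objects of Section 3.1 for the slice, and define
$$
\tilde f(\theta,y)=\sum_S\pi_S(\theta_{S^c})\,\tilde f_{S,\theta_{S^c}}(\theta_S,y),\qquad
(\mathcal Z,\beta)=\sum_S\int\pi_S(x)\,(\mathcal Z_{S,x},\beta_{S,x})\,dx.\tag{19}
$$
The factors $\pi_S$ cancel and need not be computed. Indeed,
$$
\tilde f(y)=\varepsilon\rho(y)+\sum_S\int_{\mathbb R^j}\sum_{a\in\mathcal M'_{S,x}}\ell_a\,dx,\qquad \mathcal Z=\mathbb E\sum_S\chi_S\,\Xi_S,
$$
where $\ell_a$ is the Laplace weight of $\theta_S\mapsto\chi_Sf$, and $\Xi_S$ is (9) for the slice through $\theta$.

**Theorem 2.** *Let Assumption A hold, with $0\le j<d$ and $n\ge d-j$. For all $r\ge2$ and $m\ge2$, the approximation (19) satisfies*
$$
\mathbb E\,\mathcal K(f,\tilde f)\le C\big(\mathcal E_r(\kappa_j)+\beta\log m\big).\tag{20}
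$$
*For $r=2$, the quantities (10) satisfy*
$$
I^-\le I\le I^+,\qquad I^+-I^-\le C\big(\mathcal E_2(\kappa_j)+\beta\log m\big).
$$

*Proof.* We first verify Assumption B on every slice. Let $s_S$ be the minimum of one and the smallest singular value of $J_S$, and let $s_*=\max_Ss_S$.

For a matrix $X$ of full column rank, put $G=X^\top X$ and $T(X)=\operatorname{tr}G^{-1}$. Then
$$
T(X+Y)=\operatorname{tr}\big[G^{-1}(M^\top M)^{-1}\big],\qquad M=XG^{-1/2}+YG^{-1/2}.
$$
The matrix $XG^{-1/2}$ has orthonormal columns, and $(M^\top M)^{-1}$ is smooth near the compact set of such matrices. Hence $\|D^iT(J_S)\|\le Cs_S^{-2-i}$ for $i\le2$. Also $s_S^{-2}\le1+T(J_S)\le Cs_S^{-2}$. By the chain rule, wherever $s_S>0$,
$$
v_S\ge C^{-1}s_S^{4r+2},\qquad \|D^iv_S\|\le C\Lambda^is_S^{4r+2-i}\quad(i=0,1,2).
$$
Since $s_S$ is locally Lipschitz, these bounds show that $v_S$ is $C^2$ on all of $\mathbb R^d$. On $\{s_S>0\}$ they give
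$$
\chi_S\le C(s_S/s_*)^{4r+2},\qquad \|D^i\log\chi_S\|\le C(\Lambda/s_S)^i\quad(i=1,2).\tag{21}
$$
So every slice satisfies Assumption B, with one common constant.

The true joint density decomposes over the slices in the same way as (19). By (17) and Lemma 4,
$$
\mathbb E\,\mathcal K(f,\tilde f)\le C\Big(m^{-r}\,\mathbb E\sum_S\chi_S\,\omega(\Lambda/s_S^2)+m^{-r}\mathbb E|g(\theta)|+\beta\log m\Big).
$$
For $b\ge1$ we have $\omega(b\kappa)\le b^{2r+1}\omega(\kappa)$. With (21), this gives $\chi_S\,\omega(\Lambda/s_S^2)\le C\omega(\Lambda/s_*^2)$. The same inequality holds where $s_S=0$, since then $\chi_S=0$ or $s_*=0$.

To compare $s_*$ with $s_j$, we use the following fact.

> (∗) A $d\times k$ matrix with orthonormal columns has a $k\times k$ submatrix whose singular values are all at least $2^{-d/2}$.

Indeed, the squared $k\times k$ minors sum to one by the Cauchy–Binet formula, and no singular value of a submatrix exceeds one.

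Apply (∗) to the matrix $Q$ of the $d-j$ leading right singular vectors of $J$, and let $S$ be the selected rows. For $u$ supported on $S$,
$$
|Ju|\ge\lambda_{d-j}|Q^\top u|\ge2^{-d/2}\lambda_{d-j}|u|.
$$
Thus $s_*\ge2^{-d/2}s_j$, which proves (20). The identity $\mathbb E\int\tilde f(y)\,dy=\varepsilon+\mathcal Z-\beta$ still holds, so the proof of Theorem 1 gives the remaining claims. ∎

For typical models a small $j$ is enough, whatever the dimension of $\theta$.

**Corollary 1.** *In the setting of Theorem 2, suppose that the prior has finite moments of all orders, and put $\gamma=(j+1)(n-d+j+1)$. For Lebesgue almost every $A\in\mathbb R^{n\times d}$, the model $g(\theta)+A\theta$ satisfies*
$$
\mathcal E_r(\kappa_j)=\begin{cases}O(m^{-r}),&\gamma>4r,\\ O(m^{-\gamma/4+\eta})\ \text{ for every }\eta>0,&\gamma\le4r.\end{cases}
$$
*In particular, an exhaustive search gives $I^+-I^-=O(m^{-2})$ with $j=2$ whenever $n\ge d\ge3$, and with no inner integral whenever $n\ge d+8$.*

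*Proof.* Fix $\theta$ and $t\le1$, let $A$ range over a unit cube, and put $M=J(\theta)+A$. If $\lambda_{d-j}(M)\le t$, then $\|MQ\|\le Ct$ for some $d\times(j+1)$ matrix $Q$ with orthonormal columns. Multiply on the right by the inverse of the submatrix given by (∗). This shows that $j+1$ columns of $M$ each lie within $Ct$ of the span of the other $d-j-1$ columns.

That span has codimension at least $n-d+j+1$. By Fubini's theorem and a union bound over the choice of columns, such matrices $A$ have measure at most $Ct^\gamma$, uniformly in $\theta$.

The function $\Lambda$ does not depend on $A$ and grows at most linearly. Hence $\int\mathbb E\kappa_j^\alpha\,dA<\infty$ over the cube for $0<\alpha<\gamma/2$, and for almost every $A$ all these moments are finite. If $\gamma>4r$, take $\alpha>2r$ and use that $\omega(\kappa)/\kappa^\alpha$ is bounded. Otherwise use $\omega(\kappa)\le\kappa^\alpha m^{r-\alpha/2}(1+\log m)$, with $\alpha$ close to $\gamma/2$. ∎

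## 4 Multimodal nested importance sampling of arbitrary order

In [5, Theorem 2], the Laplace mixture serves as a proposal, and the logarithm of an average of $N$ weights has a bias of order $1/N$. We show that each inner sample can instead gain a factor $1/m$. The device is an unbiased estimate of a Taylor polynomial of the logarithm, a known technique; see [18] and the references there. Its accuracy in the present setting follows from (20).

Fix $N\ge1$ and take $r=N+1$. Given $y$ and the result of the search, draw $\vartheta_1,\dots,\vartheta_N$ independently from $\tilde f(\cdot,y)/\tilde f(y)$. Define
$$
W_k=\min\Big(2,\frac{f(\vartheta_k,y)}{\tilde f(\vartheta_k,y)}\Big),\qquad
X_N=\frac n2\log\frac m{2\pi e}-\log\tilde f(y)+\sum_{i=1}^N\frac1i\prod_{k=1}^i(1-W_k).
$$

**Theorem 3.** *Under the assumptions of Theorem 2,*
$$
|\mathbb EX_N-I|\le C\big(\mathcal E_{N+1}(\kappa_j)+\beta\log m\big).
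$$
*In particular, the bias is $O(m^{-N-1})$ if $\mathbb E[\kappa_j^{2N+2}\log\kappa_j]<\infty$ and the search is exhaustive.*

*Proof.* Let $\mathbb E'$ denote the expectation given $y$ and the search. Put
$$
w=\frac{f(\vartheta_1,y)}{\tilde f(\vartheta_1,y)},\qquad t=\mathbb E'w=\frac{f(y)}{\tilde f(y)},\qquad \bar t=\mathbb E'W_1,\qquad K=\mathbb E'F(w).
$$
Jensen's inequality gives $F(t)\le K$. Since $(w-2)_+\le F(w)$, we also have $0\le t-\bar t\le K$. With $P_N(x)=\sum_{i=1}^N(1-x)^i/i$, independence and (1) give
$$
\mathbb EX_N-I=\mathbb E\int\tilde f(y)\;t\,\big[\log t+P_N(\bar t)\big]\,dy.
$$
Both $|P_N|$ and $|P_N'|$ are at most $N$ on $[0,2]$.

If $t\le2$, then $t|\log t+P_N(t)|\le C|t-1|^{N+1}=CF(t)$, by Taylor's theorem near $t=1$ and boundedness elsewhere. Replacing $P_N(t)$ by $P_N(\bar t)$ costs at most $2NK$. If $t>2$, then $t(\log t+N)\le CF(t)$.

In both cases $t|\log t+P_N(\bar t)|\le CK$. Since $\int\tilde f(y)K\,dy=\mathcal K(f,\tilde f)$, the claim follows from (20). ∎

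For $j=0$ the proposal is an explicit mixture. A sample from $q_a$ is obtained by drawing $u\sim\mathcal N(0,H_a^{-1})$ and choosing between $a+u$ and $a-u$ with probabilities proportional to $f(a\pm u,y)$. With $K_0$ retained modes, each inner sample costs at most $K_0+2$ forward solves. No further smoothness is needed as $N$ grows.

## 5 Analytical validation

Throughout this section, the prior is standard Gaussian, $r=2$, and the search is exhaustive.

### 5.1 A quadratic model

We first consider a scalar version of the first test model of [5]. Its third derivative vanishes, and almost every posterior has one or two nondegenerate modes.

**Proposition 1.** *For $d=n=1$ and $g(\theta)=\theta^2$,*
$$
\liminf_{m\to\infty}m^{1/4}(I-I_{\rm MLA})>0.08 .
$$

*Proof.* Put $c_0=(2\pi)^{-1/2}$ and
$$
\mu=\mathbb E\sqrt{z_+}=2^{-1/4}c_0\,\Gamma(\tfrac34),\qquad \nu=\mathbb E[z^{-1/2};z>0]=2^{-3/4}c_0\,\Gamma(\tfrac14).
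$$
With Ent denoting differential entropy, we compare both quantities with
$$
I_0=\tfrac12\log\frac m{2\pi e}+\operatorname{Ent}(\theta^2)=\tfrac12\log m+\tfrac12\mathbb E\log\theta^2.
$$

Let $z'=z-\sigma/2$ and $y'=y-\sigma^2/2=\theta^2+\sigma z'$. For $y'>0$ the modes are $\pm\sqrt{y'}$, with Hessian $4my'$. For $y'<0$ the only mode is $0$, with Hessian $2m|y'|$. Since $\mathbb Ey'_+=1+O(\sigma)$, formula (4) gives
$$
I_{\rm MLA}-I_0=\tfrac12\mathbb E\log\Big|1+\frac{\sigma z'}{\theta^2}\Big|+\frac{\log2}2\,\mathbb P(y'<0)+O(\sigma).
$$
Substitute $\theta=t\sqrt{\sigma|z'|}$. The integrals $\int_{\mathbb R}\log(1+t^{-2})\,dt=2\pi$ and $\int_{\mathbb R}\log|1-t^{-2}|\,dt=0$ converge absolutely, and $\mathbb P(y'<0)\sim2c_0\mu\sqrt\sigma$. By dominated convergence,
$$
I_{\rm MLA}-I_0\sim(\pi+\log2)\,c_0\mu\sqrt\sigma.\tag{22}
$$

Now let $f_b$ be the density of $\theta^2+bz$, and let $\mathcal I_b=\int(f_b')^2/f_b$. De Bruijn's identity [19, Section 17.7] states that $\frac d{db}\operatorname{Ent}(\theta^2+bz)=b\,\mathcal I_b$ for $b>0$. Adding independent noise does not decrease entropy, so
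$$
I-I_0=\operatorname{Ent}(\theta^2+\sigma z)-\operatorname{Ent}(\theta^2)\ge\int_0^\sigma b\,\mathcal I_b\,db.
$$
The Cauchy–Schwarz inequality on $(-\infty,0)$ gives $f_b(0)^2\le\mathcal I_b\int_{-\infty}^0f_b$. As $b\to0$, we have $f_b(0)\sim c_0\nu b^{-1/2}$ and $\int_{-\infty}^0f_b\sim2c_0\mu b^{1/2}$. Therefore
$$
I-I_0\ge(1+o(1))\,c_0\nu^2\mu^{-1}\sqrt\sigma .
$$
Subtracting (22), the lower limit is at least
$$
c_0\mu\left(\frac{\Gamma(1/4)^2}{2\,\Gamma(3/4)^2}-\pi-\log2\right)>0.16\,(4.37-3.84)>0.08.\qquad∎
$$

Bounded third derivatives alone therefore do not give the rate stated in [5]. For $g(\theta)=(\theta_1^2,\theta_2,\dots,\theta_d)$ with $d\ge2$, the errors of (4) add over the coordinates, so the same lower bound holds. This model has $s_1=1$, and Theorem 2 with $j=1$ gives $O(m^{-2})$.

### 5.2 Identification of a phase

Let $g(\theta)=(\cos\theta,\sin\theta)$. The number of modes grows without bound in $m$, but $\kappa=2+|\theta|$, so Theorem 1 gives $I^+-I^-=O(m^{-2})$. We show that this order is attained.

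At a mode $a$, a direct calculation gives
$$
V(a+u)-V(a)=(H_a-1)(1-\cos u)+a(u-\sin u)+u^2/2.
$$
Let $\mathcal A$ be the set of pairs $(a+\sigma x,y)$, where $a$ is a mode with $|a|\le1$ and $|z_a|\le1$, and $1\le|x|\le2$. For large $m$, these modes are regular and $a+\sigma x\in B_a$. Since $H_a=m(1+O(\sigma))$, on $\mathcal A$ we have
$$
\frac f{\ell_aq_a}=1+\frac{x^4}{24m}+O(m^{-3/2}).
$$
By Lemma 1, the terms $\ell_aq_a1_{B_a}$ give $\mathcal A$ a mass bounded away from zero. The other parts of $\tilde f$ on $\mathcal A$ come from the term $\varepsilon p\rho$, the irregular modes, and the tails outside the cells. By the proof of Lemma 4, their total mass is $O(m^{-2})$.

Hence $\int_{\mathcal A}f\big/\int_{\mathcal A}\tilde f\ge1+c/m$ for some $c>0$ and all large $m$. Restricting the second integral in (18) to $\mathcal A$ and applying Jensen's inequality gives $I^+-I^-\asymp m^{-2}$.

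### 5.3 Models with a singular point

Let $0\le k\le6$, $\theta=(x,v)\in\mathbb R\times\mathbb R^k$ and $g(x,v)=(x^2/2,\,xv,\,v)$, so that $n-d=k$. We show that for $j=0$,
$$
I^+-I^-\asymp\mathcal E_2(\kappa)\asymp m^{-(k+1)/4}\log m.\tag{23}
$$
Thus (12) is also attained in degenerate cases, including its logarithm.

For $u=(u_0,u')$ we have $Ju=(xu_0,\,vu_0+xu',\,u')$. Hence $|u'|\le|Ju|$ and $|u_0|\le(1+|\theta|^{-1})|Ju|$, so $s\ge c\min(1,|\theta|)$. Integration in polar coordinates gives $\mathcal E_2(\kappa)=O(m^{-(k+1)/4}\log m)$.

For the lower bound, write $y=(y_0,y',y'')$ and consider the event
$$
\mathcal A=\{y_0\le-\sigma,\ |y'|\le\sigma,\ |y''|\le\sqrt\sigma/4\}.
$$
Restricting to $|\theta|\le\sqrt\sigma/8$ shows that $\mathbb P(\mathcal A)\ge c\,m^{-(k+1)/4}$. The critical points satisfy
$$
(1+x^2+\sigma^2)v=y''+xy',\qquad x\,(x^2/2-y_0+|v|^2+\sigma^2)=v\cdot y'.
$$
On $\mathcal A$, and for $\sigma\le1/4$, these equations force $|x|\le|v|\le\sqrt\sigma/2$. Then $s^2\le\sigma/2$, so no mode is admissible and $\tilde f(y)=\varepsilon\rho(y)$. By (18) and Jensen's inequality,
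$$
I^+-I\ge\mathbb P(\mathcal A)\big[\log\big(m^2\,\mathbb P(\mathcal A)\big)-1\big].
$$
Together with Theorem 1, this proves (23). For $k\ge1$ we have $s_1=1$, so Theorem 2 with $j=1$ again gives $O(m^{-2})$.

## 6 Conclusion

The modes and Hessians used by the multimodal Laplace approximation yield lower and upper bounds on the expected information gain. For well-conditioned models with bounded third derivatives, these bounds are accurate to $O(m^{-2})$, whereas the original formula has an error of order $m^{-1}$ already in the linear case. Coalescing modes can raise its error to order $m^{-1/4}$ or more. An inner integral of dimension at most two restores the second order for almost every linear perturbation of a model with $n\ge d$. Under stronger moment conditions, inner samples give any prescribed order.

The analysis has three limitations. The prior must be smooth and positive, which excludes uniform priors on boxes. The dependence of the constants on the dimensions is not tracked. The $j$-dimensional integral is treated as exact, and the difficulty of the global search enters only through $\beta$.
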